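\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\epsilon}
\newcommand{\Reg}[1]{\mathrm{Reg}^{(#1)}_T}

\title{Minimax Regret for Contextual Non-Convex Bandits\\ with Smooth Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial contextual bandits with Lipschitz losses on $[0,1]$, in which the learner competes with all $\beta$-H\"older policies on $[0,1]^k$. We determine the exponent of the minimax regret under standard bandit feedback for every $k$ and $\beta$. The regret is $T^{1-1/(D+2)+o(1)}$, where
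\[
D=\max\Big\{\frac k\beta,\ 1+\frac{k(k-1)}{\beta(k+1)}\Big\}.
\]
For two-point feedback we prove the lower bound $T^{1-1/\max\{D,2\}-o(1)}$, and we match it when $k\le3$ or $\beta\le 2k/(k+1)$. Hence two-point feedback attains the full-information exponent at every smoothness if and only if $k\le 3$. The lower bounds extend to vector-valued actions. They show that the known exponents for general policy classes cannot be improved in terms of action dimension and metric entropy.
\end{abstract}

\section{Introduction}

A bandit learner that competes with a class of policies has to search the action space, and it has to select one policy among many. With Lipschitz losses, these two difficulties are measured by the dimension $d$ of the actions and by the exponent $p$ in the metric entropy $\eps^{-p}$ of the class. The known regret bounds add the two numbers. Standard feedback gives $T^{1-1/(d+p+2)}$, and \citet{EG26} obtain $T^{1-1/\max\{d+p,2\}}$ when the learner can compare two actions in each round. The known lower bounds involve only $\max\{d,p\}$. This leaves the minimax rate undetermined for the basic nonparametric example, the H\"older classes.

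\paragraph{Setting.}
Contexts lie in $[0,1]^k$ and actions in $[0,1]^d$, with the sup norm. Fix $\beta>0$ and $H\ge1$. The class $\Pi_\beta$ consists of the maps from contexts to actions whose partial derivatives of order less than $\beta$ are bounded by $H$, and whose derivatives of order $\lceil\beta\rceil-1$ are H\"older with exponent $\beta+1-\lceil\beta\rceil$ and constant $H$. Its entropy exponent is $p=k/\beta$.

Before play, an adversary fixes contexts $x_1,\dots,x_T$ and $1$-Lipschitz losses $\ell_t\colon[0,1]^d\to[0,1]$. The learner sees $x_t$ at the start of round $t$. Under \emph{one-point} feedback it plays one action, and it pays and observes the loss of that action. Under \emph{two-point} feedback it plays two actions, pays the average of their losses, and observes the difference. The regret is the expected total payment minus $\inf_{\pi\in\Pi_\beta}\sum_t\ell_t(\pi(x_t))$. We write $\Reg1$ and $\Reg2$ for the minimax regrets of the two models.

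\medskip
We ask for the exponents of these quantities. This includes the question raised by \citet{EG26} of when two-point feedback recovers the $\sqrt T$ rate.

\begin{theorem}\label{thm:main}
Let $d=1$ and $D=\max\big\{p,\ 1+p\,\frac{k-1}{k+1}\big\}$. For all $k\ge1$ and $\beta>0$,
\[
\Reg1=T^{1-\frac1{D+2}+o(1)}\qquad\text{and}\qquad \Reg2\ge T^{1-\frac1{D\vee2}-o(1)} .
\]
The second exponent is attained if $k\le3$ or $\beta\le 2k/(k+1)$.
\end{theorem}

\paragraph{Contributions.}
\begin{itemize}
\item \emph{An aggregation theorem (Section~\ref{sec:generic}).} Suppose that the contexts are split into $B$ cells that are learned separately. We show that competing with a union of $B$ policy classes then costs essentially no more than competing with one of them.

\item \emph{Improved rates (Section~\ref{sec:upper}).} Applying this theorem across scales gives the upper bounds in Theorem~\ref{thm:main}. Since $D<1+p$, the previous one-point exponent is suboptimal for every H\"older class with scalar actions.

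\item \emph{Lower bounds (Section~\ref{sec:lower}).} We hide a smooth surface so that the learner cannot detect it, even after hitting it polynomially many times. For $k\ge2$ and $\beta>2k/(k+1)$, the resulting exponent is strictly larger than those caused by the actions or by the entropy alone. If $k\ge4$ and $\frac{2k}{k+1}<\beta<\frac{k(k-1)}{k+1}$, two-point feedback is polynomially worse than full information. If $k\le3$, it never is, and regret $T^{1/2+o(1)}$ is achievable exactly when $\beta\ge k/2$.

\item \emph{Optimality of the generic exponents (Section~\ref{sec:surface}).} Fix any integer $d\ge1$ and any $p>0$. As $k\to\infty$ with $\beta=k/p$, our lower bounds converge to the two exponents involving $d+p$ quoted above. Thus $d+p\le2$ is exactly the condition under which two-point feedback gives regret $T^{1/2+o(1)}$ for all classes with entropy exponent $p$.
\end{itemize}

We do not determine the two-point exponent for $k\ge4$ and $2k/(k+1)<\beta<k$. Table~\ref{tab:rates} shows the remaining gap. In particular, for $k\ge4$ we locate the smoothness threshold for regret $T^{1/2+o(1)}$ only within $[k-2+\frac2{k+1},\,k]$. We make no claim about computational efficiency.

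\begin{table}[t]
\centering\small
\begin{tabular}{llll}\toprule
Feedback & Previously known & This paper & Regret for $k=4$, $\beta=2$\\\midrule
One-point & $(p\vee1)+2\le E\le p+3$ & $E=D+2$ & $T^{16/21}$\\[2pt]
Two-point & $p\vee2\le E\le(p+1)\vee2$ & $D\vee2\le E\le p\vee\frac{k+1}2\vee2$ & from $T^{6/11}$ to $T^{3/5}$\\[2pt]
Full information & $E=p\vee2$ & & $T^{1/2}$\\\bottomrule
\end{tabular}
\caption{The minimax regret $T^{1-1/E+o(1)}$ for H\"older policies with scalar actions.}
\label{tab:rates}
\end{table}

\paragraph{Relation to previous work.}
\begin{itemize}
\item \emph{Nonparametric policy classes.} The full-information rate is due to \citet{HM07} and \citet{RST15}, with an explicit algorithm by \citet{CGGG17}. The one-point upper bound follows from running EXP4 \citep{ACFS02} on a cover; see also \citet{KLSZ20}. Lower bounds in $d$ alone or $p$ alone follow from the constructions of \citet{K04} and \citet{RZ10}. \citet{S14} proves a lower bound with the sum of the dimensions in a different model, where regularity in the context is imposed on the loss and the comparator is unrestricted; see also \citet{ALPT24}. \citet{CGGG17} observe that it does not seem to apply to Lipschitz policies. Two-point feedback for non-convex Lipschitz losses was studied by \citet{E26} without contexts and by \citet{EG26} with contexts. The latter is the work closest to ours.

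\item \emph{Combining bandit algorithms.} Corralling \citep{ALNS17} combines $B$ bandit algorithms at a price polynomial in $B$, which would compound across our scales. Our replacement draws on several known ideas. These are online agnostic boosting \citep{BCHM20}, the layered improvement of a baseline \citep{PZ23}, the trade-off between regret to a baseline and regret to other arms \citep{L15}, and the replication of successful trials \citep{AV94}.

\item \emph{Detecting geometric structure.} \citet{ADH06} and \citet{ACHZ08} study the detection of curves and paths from passively collected data. Describing a H\"older function by compatible local polynomials goes back to Kolmogorov and Tikhomirov; see \citet{AEL10}. Our lower bound truncates the likelihood ratio at a constant degree, as in the low-degree method \citep{KWB19}. We prove that the truncation error is small under adaptive sampling, so the bound holds for all learners. The Fourier calculation in Lemma~\ref{lem:energy} is the usual passage from a Gaussian field to a gas of charges.
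\end{itemize}

\paragraph{Notation.}
We write $a\vee b=\max\{a,b\}$, $[n]=\{1,\dots,n\}$ and $\Lambda=\lceil\ln^3T\rceil$, and we take $T$ large. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $T^{-\omega(1)}$, uniformly over the sequences under consideration. This property survives intersections of polynomially many events. Our constructions have a constant depth $L$, which we send to infinity after $T$. Constant factors, and the powers of $\Lambda$ hidden by $\tO$, may depend on $k,d,\beta,H$ and the depth. The exponents in $B^{O(1)}$ and $\lambda^{O(1)}$ never depend on the depth.

\section{A Generic Aggregation Result}\label{sec:generic}

\subsection{The complexity of a class}

We treat both feedback models at once. A two-point learner will always list its pair in uniformly random order, and we call the first member its action $A_t$. Its expected payment is then $\E\,\ell_t(A_t)$. It plays a single action $b$ by playing $(b,b)$.

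Let $\cG$ be a finite class of policies on some set of contexts, and let $\cG(x)=\{g(x):g\in\cG\}$. The \emph{width} $\sigma$ of $\cG$ is $1$ in the one-point model. In the two-point model it is any positive upper bound on the diameters of the sets $\cG(x)$.

\begin{definition}
The class $\cG$ has \emph{complexity at most $C$} if, for every $n\le T$, there is a learner that plays only in $\cG(x_t)$ and has the following guarantee. For each fixed sequence of at most $n$ rounds and each $g\in\cG$, w.o.p.\ $\sum_t\big(\ell_t(A_t)-\ell_t(g(x_t))\big)\le\sqrt{Cn}$.
\end{definition}

By a union bound, the guarantee holds for all prefixes of the sequence simultaneously.

\begin{theorem}\label{thm:agg}
Let $\cG=\cG_1\cup\dots\cup\cG_B$ have width $\sigma$, where $B\le T$. Suppose that the contexts are partitioned into at most $B$ cells, and that the restriction of each $\cG_s$ to each cell has complexity at most $C$. Then $\cG$ has complexity $\tO(BC+B^2\sigma^2)$.
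\end{theorem}

Learning the cells separately would cost $BC$ even if the right index $s$ were known. Not knowing it costs only logarithmic factors and an additive term.

\subsection{Algorithm and its guarantee}

We may increase $C$ so that $C\ge B\sigma^2$, and we may assume $n\ge B$, since otherwise the regret is trivially at most $\sqrt{Cn}$. The main step is to improve on a \emph{baseline}. This is a fixed sequence $b_t\in\cG(x_t)$, revealed together with $x_t$.

\paragraph{Lotteries.}
Subroutines share the rounds as follows. In each round, every subroutine first proposes what it would play. An independent lottery then selects the one that plays and receives feedback. The others forget the round.

\paragraph{Probes.}
Cut the rounds of each cell into consecutive \emph{chunks} of $m=\lceil n/B\rceil$ rounds, the last possibly shorter. There are at most $2B$ chunks, which we number in order of appearance.

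A \emph{probe} tests whether an index $s$ beats the baseline in one chunk. It has an accuracy $\delta$ and goes through stages $i=0,1,\dots$, with parameters
\[
\delta_i=2^i\delta\le\sigma m,\qquad \theta_i=16\Lambda^2Cm/\delta_i^2 .
\]
Stage $i$ starts a fresh learner for $\cG_s$ on the cell of the chunk, with horizon $\lfloor2\theta_im\rfloor$. Let $f_t$ be its proposed action. In each round of the chunk, the lottery lets this learner play with probability $\theta_i$. With a further probability $\theta_i$ it orders an \emph{audit}.

A two-point audit plays $f_t$ and $b_t$ and records $\ell_t(b_t)-\ell_t(f_t)$. A one-point audit plays one of the two at random and records $2\ell_t(b_t)$ or $-2\ell_t(f_t)$. Let $\widehat\Gamma$ be the sum of the records of the current stage, divided by $\theta_i$. When $\widehat\Gamma\ge4\delta_i$, the probe \emph{succeeds} and stops. When $\widehat\Gamma\le-10\delta_i$, it moves to the next stage, or stops if there is none.

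\paragraph{Spreading.}
We cannot afford to probe every index in every chunk. Algorithm~\ref{alg} probes each index in a few random chunks and lets successful indices spread. It guesses the number $N$ of chunks in which the comparator beats the baseline, and the scale of its advantage there. Put $R=\Lambda^6\sqrt{BCn}$. A \emph{guess} is a pair $(\delta,N)$ such that $\delta/\sigma\in[1,m]$ and $N\in[1,2B]$ are powers of two and $N\delta\ge R/\Lambda^2$. There are at most $\Lambda$ guesses.

\begin{algorithm}[t]
\caption{Improving a Baseline by Spreading Probes}\label{alg}
Run steps 1--3 separately for each guess $(\delta,N)$, using probes of accuracy $\delta$.
\begin{enumerate}
\item For each chunk $w\in[2B]$ and each generation $j\in[\Lambda]$, create $J=\lceil4\Lambda^2B/N\rceil$ \emph{slots}. Give each slot an independent uniform \emph{pointer} in $[2B]$. A slot hosts at most one probe, which runs in the chunk of the slot.
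\item At time $0$, each slot of generation $1$ with pointer $s\le B$ launches a probe with index $s$.
\item When a probe of generation $j$ first succeeds in chunk $w$, its index $s$ \emph{wins} $w$ in generation $j$. Every slot of generation $j+1$ with pointer $w$ then launches a probe with index $s$.
\item A \emph{master} runs the learner of Lemma~\ref{lem:exp4} over the following experts. An expert picks one slot and one time interval, possibly empty, in each chunk. It follows the proposals of that slot on that interval, and the baseline elsewhere. An idle slot proposes $b_t$.
\item The lottery selects the master with probability $1/2$. It reserves probability $2\theta_i$ for stage $i$ of each slot of the current chunk. If it selects nothing, or a stage that is not running, play $b_t$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:weak}
Fix a sequence of at most $n$ rounds, a baseline, and $g\in\cG$. Then w.o.p.\ Algorithm~\ref{alg} satisfies
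\[
\sum_t\big(\ell_t(b_t)-\ell_t(A_t)\big)\ \ge\ \Lambda^{-4}\sum_t\big(\ell_t(b_t)-\ell_t(g(x_t))\big)-\tO\big(\sqrt{BCn}\big).
\]
\end{proposition}

Theorem~\ref{thm:agg} follows by stacking polylogarithmically many copies, each serving as the baseline of the next. Both proofs are in Appendix~\ref{app:alg}.

\section{Concrete Rates for H\"older Policies}\label{sec:upper}

Let $d=1$. On a cube of side $r$, a sufficiently smooth policy lies in a slab of thickness $r^u$ around an affine function, for $1\le u\le2$. There are about $r^{-u-k(u-1)}$ such slabs and $r^{-k}$ cubes. Theorem~\ref{thm:agg} makes the search for the right slabs essentially free as long as slabs do not outnumber cubes. We therefore set
\[
u=\min\Big\{\beta,\frac{2k}{k+1}\Big\},\qquad\text{so that}\qquad D=1+\frac{k-u}\beta .
\]
At accuracy $\eps=h^\beta$, this leaves $h^{-k}$ cubes with $h^u/\eps$ actions each. The product is $\eps^{-D}$.

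\begin{theorem}\label{thm:upper}
For $d=1$, we have $\Reg1\le T^{1-\frac1{D+2}+o(1)}$ and $\Reg2\le T^{1-\frac1{(k/u)\vee2}+o(1)}$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. If $\beta\le2k/(k+1)$, then $k/u=D$. If $\beta$ is larger and $k\le3$, then $D\le k/u=(k+1)/2\le2$. So Theorem~\ref{thm:upper} contains all the upper bounds of Theorem~\ref{thm:main}.

\section{Lower Bounds}\label{sec:lower}

\subsection{A criterion for indistinguishability}\label{sec:hide}

Fix constants $q\ge2$ and $L_0$, and let $\Lambda^q\le B\le T$. Consider an ordered tree of depth at most $L_0$, with at most $B$ children per node, whose leaves are the rounds $1,\dots,T$ in order. We identify a node with the set of rounds below it. The nodes carry independent hidden variables.

Let $\cK$ be a set of polynomially many queries. For each round $t$ and each $a\in\cK$, a signal $\phi_t(a)\in[-1,1]$ is determined by the hidden variables on the path from the root to $t$. A learner chooses $a_t\in\cK$ adaptively and observes a sign $y_t$. Given the past, the query and the hidden variables, $y_t$ has mean $\gamma\phi_t(a_t)$ under the \emph{planted law} and mean $0$ under the \emph{null law}.

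Let $\E^v$ average over the hidden variables of $v$ and its descendants, with everything else fixed. For a set $S$ of rounds, contained in $v$ in the second formula, define
\[
\chi(S)=\sup\ \E\prod_{t\in S}|\phi_t(a_t)|,\qquad
\kappa_v(S)=\sup\ \Big|\E^v\prod_{t\in S}\phi_t(a_t)\Big| .
\]
Both suprema run over deterministic queries, and the second also runs over the hidden variables above $v$. Thus $\chi$ measures how likely it is that all of $S$ hits the signal, and $\kappa_v$ measures how much of that signal survives averaging. Finally, let
\[
\kappa^*(S)=\prod_w\kappa_w(S\cap w),
\]
where $w$ ranges over the left siblings of the nodes on the path from the root to the leaf $\max S$.

\begin{theorem}\label{thm:hide}
There is a constant $c$, depending only on $q$, with the following property. Suppose that $\gamma\le B^{-4}$ and
\[
\cE:=\gamma^{2q}\sum_{|S|=q}\chi(S)\,\kappa^*(S)\le B^{-c}.
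\]
Then the planted and null laws of the transcript are at total variation distance $o(1)$, uniformly over learners.
\end{theorem}

The condition involves only deterministic queries and sets of exactly $q$ rounds. This matters because a learner can put many queries on one hyperplane. With small probability they all hit the signal, and this event can make the second moment of the likelihood ratio very large. The proof is in Appendix~\ref{app:hide}.

\subsection{A hidden smooth surface}\label{sec:surface}

Let $k\ge d$. Take an even integer $\lambda$, to be chosen as roughly a small power of $T$, and put
\[
r_l=\lambda^{-l},\qquad h=r_L,\qquad \eps=1/\lceil\Lambda^2h^{-\beta}\rceil,\qquad B=\lambda^k,\qquad q=k-d+2 .
\]

\paragraph{Contexts.}
The \emph{core} of a cube is the concentric cube of half its side. The root is $[0,1]^k$. The children of a cube at level $l<L$ are the $(\lambda/2)^k$ cubes of side $r_{l+1}$ that tile its core. We will have $h^{-k}\le T$. After discarding at most half of the rounds, we may thus give the same number $m$ of rounds to each cube of level $L$. These cubes are visited in depth-first order, and the contexts are independent and uniform in their cores. Below each of them, we arrange its rounds in a $B$-ary tree of constant depth with no hidden variables.

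\paragraph{The policy.}
Let $\psi$ be smooth, compactly supported in $(-\frac12,\frac12)^k$, and equal to $1$ on $[-\frac14,\frac14]^k$. A cube $v$ with center $x_v$ and side $r_v$ carries $\xi_v\in\mathbb R^d$ and $\Xi_v\in\mathbb R^{d\times k}$, with independent standard Gaussian entries. Define
\[
\pi(x)=\big(\tfrac12,\dots,\tfrac12\big)+\frac1\Lambda\sum_v r_v^\beta\,\psi\Big(\frac{x-x_v}{r_v}\Big)\Big(\xi_v+\Xi_v\frac{x-x_v}{r_v}\Big).
\]
At a context $x_t$, the factor $\psi$ is $1$ for the ancestors of $t$ and $0$ for all other cubes. W.o.p.\ all Gaussian entries are at most $\ln T$ in absolute value. The terms of one level have disjoint supports, so their sum then has H\"older norm $O(\ln T/\Lambda)=o(1)$. Hence $\pi\in\Pi_\beta$ w.o.p.

\paragraph{The signal.}
Let $\nu$ be a smooth, even probability density supported in $\{\omega\in\mathbb R^d:\frac12\le\sqrt d\,\|\omega\|_2\le1\}$. Put
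\[
\phi(z)=\int e^{\mathrm i\langle\omega,z\rangle}\nu(\omega)\,d\omega,\qquad
\cK=\eps\mathbb Z^d\cap[0,1]^d,\qquad
\phi_t(a)=\phi\Big(\frac{a-\pi(x_t)}\eps\Big).
\]
The function $\phi$ is real, bounded by $1$ and rapidly decreasing, and $\phi\ge\cos1>\frac12$ on $[-1,1]^d$. It has no low frequencies, so uncertainty about the value or the slope of $\pi$ cancels the evidence carried by a few hits.

\begin{lemma}\label{lem:energy}
If $\beta\ge2(1-d/k)$, the expectation of $\cE$ over the contexts is at most
\[
\tO\Big((\gamma^2T\eps^d)^q\,(\lambda h)^{(q-1)(k-d)}\Big)+T^{-\omega(1)} .
\]
\end{lemma}

We prove this in Appendix~\ref{app:energy}. In Appendix~\ref{app:regret} we turn the signs $y_t$ into Lipschitz losses and obtain the following result.

\begin{theorem}\label{thm:lower}
Define
\[
D_d=p\vee\Big(d+\frac{(k-d)(k-d+1)}{\beta\,(k-d+2)}\Big)\quad\text{if $k\ge d$ and $\beta\ge2(1-d/k)$,}
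\]
and $D_d=p$ otherwise. Then $\Reg1\ge T^{1-\frac1{D_d+2}-o(1)}$ and $\Reg2\ge T^{1-\frac1{D_d\vee2}-o(1)}$. The second bound holds even if the learner observes both losses.
\end{theorem}

For $d=1$, the inequality $D>p$ forces $\beta>2k/(k+1)\ge2(1-1/k)$. Hence $D_1=D$, which completes the proof of Theorem~\ref{thm:main}. For fixed $d$ and $p$, taking $\beta=k/p$ and $k\to\infty$ gives $D_d\to d+p$. This proves that the generic exponents are optimal.

\section*{AI Disclosure}
This paper, including its proofs, was produced by Claude, an AI system.

\appendix

\section{Analysis of Algorithm~\ref{alg}}\label{app:alg}

\begin{lemma}\label{lem:exp4}
Suppose that $M\ge2$ experts recommend fixed sequences of actions in $\cG(x_t)$, with at most $K$ distinct actions in each round. There is a learner that plays only recommended actions and whose regret to every expert over at most $n$ rounds is w.o.p.\ $O(\sigma\Lambda\sqrt{Kn\ln M})$.
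\end{lemma}

\begin{proof}
Theorem~2 of \citet{N15} concerns adaptively chosen losses in $[0,1]$. It states that, with probability at least $1-\eta$, EXP4-IX has regret at most $2\sqrt{2Kn\ln M}+(\sqrt{2Kn/\ln M}+1)\ln(2/\eta)$. This covers one-point feedback.

For two-point feedback, run two copies with independent randomness, as in the sparring method of \citet{AKJ14}. Give each copy the loss $\frac12+(\ell_t(\cdot)-\ell_t(a'))/(2\sigma)$, where $a'$ is the action of the other copy. The shift does not affect regret. Randomizing the order of the pair adds at most $\sigma\Lambda\sqrt n$ w.o.p.
\end{proof}

We use two facts about lotteries. First, conditionally on all lottery outcomes, a subroutine runs on a fixed subsequence. Its guarantee therefore applies, provided that its inputs do not depend on its own randomness.

Second, let $z_t\in[-\sigma,\sigma]$ be determined before the lottery of round $t$. Let $I$ be the set of rounds, among at most $n$, in which a given outcome of probability $\theta$ occurs. Freedman's inequality shows that w.o.p., on every time interval,
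\begin{equation}\label{eq:lottery}
\Big|\sum_{t\in I}z_t-\theta\sum_tz_t\Big|\le\sigma\Lambda\sqrt{\theta n\vee1}.
\end{equation}
The same bound holds if the terms of the first sum are replaced by conditionally unbiased estimates bounded by $2\sigma$.

Fix $g\in\cG_{s^*}$. Let $G_w(t)$ be the sum of $\ell(b)-\ell(g(x))$ over the rounds of chunk $w$ up to time $t$. Let $G_w$ be its final value, and put $G=\sum_wG_w$. The \emph{gain} $\Gamma$ of a stage is the sum of $\ell_t(b_t)-\ell_t(f_t)$ over all rounds of its chunk since the stage began. Each stage of each slot uses its own random tape.

\begin{lemma}\label{lem:probe}
W.o.p.\ over the lotteries and the tapes, the following hold for every slot, index and launch time.
\begin{enumerate}
\item[(a)] The rounds played by the probe cost $O(\theta_0\delta)$ more than the baseline.
\item[(b)] If the probe succeeds, its last stage has gain at least $3\delta$.
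\item[(c)] If the probe is launched with index $s^*$ after round $\tau$, and $G_w(t)-G_w(\tau)\ge6\delta$ for some $t>\tau$, then it succeeds by time $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider stage $i$, run without stopping from a fixed time and with a fixed index. Since $\theta_im\ge\Lambda$, its learner w.o.p.\ plays at most $2\theta_im$ rounds. Both $\sigma\Lambda\sqrt{\theta_im}$ and $\sqrt{2C\theta_im}$ are at most $\theta_i\delta_i/4$. By \eqref{eq:lottery} and the guarantee of the learner, w.o.p.\ the following hold at all times:
\begin{itemize}
\item $|\widehat\Gamma-\Gamma|\le\delta_i$;
\item the plays and audits cost at most $-\frac32\theta_i\Gamma+\theta_i\delta_i$ more than the baseline;
\item if the index is $s^*$, the increase of $G_w$ during the stage is at most $\Gamma+\delta_i$.
\end{itemize}
Take a union bound over slots, stages, indices and starting times.

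While the stage runs, $\Gamma\ge-11\delta_i-\sigma\ge-12\delta_i$. It therefore costs $O(\theta_i\delta_i)=O(2^{-i}\theta_0\delta)$, which gives (a). Claim (b) follows from the first item.

If stage $i$ ends without success, then $9\delta_i\le|\Gamma|\le\sigma m$, so the next stage exists. With index $s^*$, moreover, $G_w$ has fallen by at least $8\delta_i$ during the stage. Suppose that the probe in (c) has not succeeded and is in stage $i$ after round $t$. During this stage $G_w$ has risen by at least $6\delta+8\sum_{j<i}\delta_j\ge6\delta_i$. Hence $\widehat\Gamma\ge4\delta_i$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $(\delta,N)$ be a guess such that $N$ chunks have $G_w\ge12\Lambda\delta$. Then w.o.p.\ at least $N/\Lambda^2$ chunks contain a successful probe of this guess.
\end{lemma}

\begin{proof}
Call these $N$ chunks good. Condition on lotteries and tapes for which Lemma~\ref{lem:probe} holds, so that only the pointers are random. If $N<\Lambda^2$, one success suffices. The good chunks have $NJ\ge4\Lambda^2B$ slots of generation $1$. W.o.p.\ one of them points to $s^*$, and its probe succeeds.

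Now let $N\ge\Lambda^2$ and $M=\lfloor N/\Lambda\rfloor\ge\Lambda$. For a good chunk $w$, let $\tau_{w,j}$ be the first time at which $G_w(t)\ge12j\delta$, with $\tau_{w,0}=0$. Put $t_0=0$. For $j=1,\dots,\Lambda$, let $\mathcal W_j$ consist of the $M$ good chunks with the smallest $\tau_{w,j}$ among those not yet chosen. Let $t_j$ be the largest of these $M$ times. Then
\[
t_{j-1}\le\tau_{w,j-1}\quad\text{and}\quad\tau_{w,j}\le t_j\qquad\text{for }w\in\mathcal W_j .
\]
Up to time $\tau_{w,j-1}$ we have $G_w(t)\le12(j-1)\delta+\sigma$. By Lemma~\ref{lem:probe}(c), a probe with index $s^*$ launched in $w\in\mathcal W_j$ by time $t_{j-1}$ therefore succeeds by time $t_j$.

Let $X_0=1$, and let $X_j$ count the chunks won by $s^*$ in generation $j$ by time $t_j$. Condition on the pointers of the generations before $j$. The outcome of each slot of generation $j$ is now a function of its own pointer. Exactly $X_{j-1}$ pointer values launch $s^*$ by time $t_{j-1}$; call these values good.

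For $w\in\mathcal W_j$, let $\eta_w$ be the probability that no slot of generation $j$ in $w$ ever succeeds. Consider the event that a given slot has a good pointer and that all other slots of this chunk and generation fail. By independence, its probability is at least $\eta_wX_{j-1}/(2B)$. These $J$ events are disjoint, since a slot with a good pointer succeeds. Each of them makes $s^*$ win $w$ by time $t_j$. The probability of such a win is thus at least
\[
\frac{J\eta_wX_{j-1}}{2B}\ge\frac{\Lambda\eta_wX_{j-1}}M .
\]

Different chunks are independent, so Chernoff bounds apply. If $\sum_{w\in\mathcal W_j}\eta_w<M/2$, then w.o.p.\ at least $M/4\ge N/\Lambda^2$ chunks are won, and we are done. Otherwise $X_j$ has mean at least $\Lambda X_{j-1}/2$, so $X_j\ge2X_{j-1}$ w.o.p. This doubling cannot occur in all $\Lambda$ generations, because $X_j\le2B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
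We have $J=O(\Lambda^2B/N)$ and $Bm\le2n$. Every guess satisfies $N\delta\ge R/\Lambda^2$, and hence $N\delta^2\ge R^2/(2B\Lambda^4)$. The probability reserved for probes in one round is at most
\[
\sum_{\text{guesses}}3\Lambda J\theta_0=O\big(\Lambda^{10}BCn/R^2\big)<\tfrac12 ,
\]
so the lottery is well defined. By Lemma~\ref{lem:probe}(a), the total excess cost of the probes is
\[
\sum_{\text{guesses}}O(B\Lambda J\theta_0\delta)=O\big(\Lambda^8BCn/R\big)\le R .
\]

The probes do not depend on the randomness of the master. Its experts recommend $\tO(B)$ actions per round, and the logarithm of their number is $\tO(B)$. Apply Lemma~\ref{lem:exp4}, and apply \eqref{eq:lottery} to every slot and interval. W.o.p.\ the master gains over the baseline at least half of what any expert gains on all rounds, minus $\tO(B\sigma\sqrt n)=\tO(R)$. If $G\le R$, the expert that always follows the baseline proves the claim.

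Let $G>R$. The chunks with $G_w<12\Lambda\sigma$ contribute at most $24B\Lambda\sigma\le G/2$ to $G$. Split the other chunks into $O(\ln T)$ dyadic classes according to $G_w$. One class yields a guess with $N\delta\ge G/\Lambda^2$ that satisfies the hypothesis of Lemma~\ref{lem:spread}. By Lemma~\ref{lem:probe}(b), the expert that follows the last stage of a successful probe in each won chunk gains at least $3\delta N/\Lambda^2\ge3G/\Lambda^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
Put $\alpha=\Lambda^{-4}$ and $I=\lceil4\alpha^{-1}\ln T\rceil$. Layer $0$ follows a fixed policy of $\cG$. Layer $i\in[I]$ is a copy of Algorithm~\ref{alg} with horizon $n$, whose baseline is the action proposed by layer $i-1$. A lottery selects layer $i$ with probability $\vartheta_i$ proportional to $(1+\alpha/2)^i$. In particular, $\vartheta_0\le1/T$.

Let $\rho_i$ be the regret to $g$ of the proposals of layer $i$ over all rounds. Given the lotteries and the randomness of the lower layers, layer $i$ faces a fixed sequence and a fixed baseline. Proposition~\ref{prop:weak} and \eqref{eq:lottery} give, w.o.p.,
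\[
\vartheta_i\rho_i\le(1-\alpha)\vartheta_i\rho_{i-1}+\tO(R)\le(1-\alpha/2)\,(\vartheta_{i-1}\rho_{i-1}\vee0)+\tO(R).
\]
Since $\vartheta_0\rho_0\le\sigma$, every $\vartheta_i\rho_i$ is at most $\tO(R/\alpha)$. By \eqref{eq:lottery}, the regret of the actions actually played is at most $\tO(IR/\alpha)=\tO(\sqrt{BCn})$. Recall that $C$ stands for $C\vee B\sigma^2$.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $L$ and an integer $\lambda$. For $0\le l\le L$, partition $[0,1]^k$ into cubes of side $r_l=\lambda^{-l}$. Put $h=r_L$ and $\eps=h^\beta$.

We first replace each $\pi\in\Pi_\beta$ by a discrete policy $\bar\pi$. On each cube of level $L$, take the Taylor polynomial of degree $\lceil\beta\rceil-1$ at the center. Round its coefficients to multiples of $\eps$, and round its values to $\eps\mathbb Z\cap[0,1]$. Then $\|\bar\pi-\pi\|_\infty=O(\eps)$, and the number of possible restrictions of $\bar\pi$ to one such cube is polynomial in $1/\eps$.

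The \emph{label} of $\pi$ at a cube $v$ of level $l$ is the value of $\pi$ at the center, rounded to a multiple of $r_l^u$. If $u>1$, the label also includes the gradient there, rounded to multiples of $r_l^{u-1}$. By Taylor's theorem, the label at the parent of $v$ determines $\pi$ on $v$ up to $O((\lambda r_l)^u)$. If $u>1$, it also determines $\nabla\pi$ up to $O((\lambda r_l)^{u-1})$. Given the label of the parent, the number of possible labels at $v$ is therefore
\[
O\big(\lambda^{u+k((u-1)\vee0)}\big)=O(\lambda^k),
\]
where we used $u\le2k/(k+1)$. The root has $O(1)$ possible labels.

For a list $\mathbf s$ of labels at the strict ancestors of $v$, let $\cG(v,\mathbf s)$ consist of the restrictions $\bar\pi|_v$ of the policies with these labels. Its width is $\sigma_l=1$ with one point and $\sigma_l=O((\lambda r_l)^u)$ with two points. Let $C_l$ bound the complexity of all such classes at level $l$.

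At level $L$ there are $O((\lambda h)^u/\eps)$ possible actions at each context. Lemma~\ref{lem:exp4} gives $C_L=\tO(\sigma_L^2(\lambda h)^u/\eps)$. For $l<L$, split $\cG(v,\mathbf s)$ according to the label at $v$. The restriction of each part to a child of $v$ is a class of level $l+1$. Theorem~\ref{thm:agg}, with $B=O(\lambda^k)$, gives $C_l=\tO(\lambda^kC_{l+1}+\lambda^{2k}\sigma_l^2)$. Therefore
\[
C_0=\tO\Big(h^{-k}\sigma_L^2\,(\lambda h)^u/\eps+\lambda^{2k}\max_{l<L}r_l^{-k}\sigma_l^2\Big),
\]
and the regret against $\Pi_\beta$ is at most $\sqrt{C_0T}+O(\eps T+1)$.

With one point, $C_0\le\lambda^{O(1)}\eps^{-D}$; put $E=D+2$. With two points and $u=\beta$, we get $C_0\le\lambda^{O(1)}(1\vee\eps^{2-p})$; put $E=p\vee2$. In both cases, the choice $\lambda=\lceil T^{1/(\beta EL)}\rceil$ gives regret $\lambda^{O(1)}T^{1-1/E}$. Since $L$ is arbitrary, this proves the claims.

Finally, if $u<\beta$, then $\Pi_\beta$ is contained in a class $\Pi_u$ with a larger constant $H$. Applying the previous case to $\Pi_u$ gives the remaining two-point bound.
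\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

\subsection{The indistinguishability criterion}\label{app:hide}

We prove Theorem~\ref{thm:hide}. By conditioning on its randomness, we may assume that the learner is deterministic. We work under the null law, where the hidden variables are independent of the transcript. Write $m_S=\prod_{t\in S}\gamma^2|\phi_t(a_t)|$. For a node $v$ and an integer $b\ge1$, define
\[
W_v^b=\sum_{S\subseteq v,\,|S|=b}m_S\,\kappa_v(S),\qquad
V_v^b=\sum_{S\subseteq v,\,|S|=b}m_S\,\kappa^*(S),\qquad
W_v=\sum_{b\ge1}W_v^b .
\]
Here $b$ is an index, not a power, and $W_v^0=1$. Put $\tau=B^{-8}$ and $f_v=V_v^q/\tau^{q+1}$. By independence,
\begin{equation}\label{eq:budget}
\sum_v\E f_v\le(L_0+1)\,\E f_{\rm root}\le(L_0+1)\,\tau^{-q-1}\cE .
\end{equation}

Disjoint subtrees have independent hidden variables, and $|\phi_t|\le1$. Hence $\kappa_v(S)\le\prod_w\kappa_w(S\cap w)$ for any family of disjoint descendants $w$ of $v$. We record three properties of the weights.
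\begin{enumerate}
\item[(P1)] $1+W_v\le\prod_w(1+W_w)$, where $w$ ranges over the children of $v$.
\item[(P2)] If $w_1<\dots<w_i$ are children of $v$ and $b_1+\dots+b_i=q$ with $b_i\ge1$, then $W_{w_1}^{b_1}\cdots W_{w_{i-1}}^{b_{i-1}}V_{w_i}^{b_i}\le V_v^q$.
\item[(P3)] If $W_w\le1/B$ for all strict descendants $w$ of $v$, then $\sum_{b'\ge b}W_v^{b'}\le e^{L_0}V_v^b$ for all $b\ge1$.
\end{enumerate}
Properties (P1) and (P2) follow by expanding the products. For (P3), split a set $S$ into its first $b$ elements $S'$ and the rest. The rest lies in the right siblings $w$ of the nodes strictly below $v$ on the path to $\max S'$. There are at most $L_0B$ such siblings, and $\kappa_v(S)\le\kappa^*(S')\prod_w\kappa_w(S\cap w)$. Summing over the rest gives a factor of at most $\prod_w(1+W_w)\le e^{L_0}$.

The first step shows that the weight of order $q$ controls all lower orders. It is deterministic.

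\begin{lemma}\label{lem:weights}
Let $w$ be $v$ or a descendant of $v$, and let $1\le b'\le b<q$. Then
\begin{equation}\label{eq:weights}
W_w^b\le B^{-6}(1\vee f_v)^{b/q}\qquad\text{and}\qquad W_w^b\le e^{L_0}V_w^{b'}+f_v .
\end{equation}
\end{lemma}

\begin{proof}
First let $f_v\le1$. We show by induction on the height $j$ of $w$ that $W_w\le c_jB\tau$, where $c_0=1$ and $c_{j+1}=2(1+qc_j)$. For large $T$ this bound is at most $B^{-6}$, so (P3) is available during the induction. A leaf has $W_w\le\gamma^2\le\tau$.

Let $w$ have height $j+1$, and suppose that $q$ of its children have $W>\tau$. For each of them, (P3) bounds the terms of order at least $q$ by $e^{L_0}\tau^{q+1}\le\tau/2$. So each has an order $b<q$ with $W^b\ge\tau/(2q)$. Take these children from left to right until their orders sum to at least $q$. Use (P3) to lower the order of the last one, so that the sum is exactly $q$. Then (P2) gives $V_w^q\ge e^{-L_0}(\tau/(2q))^q>\tau^{q+1}$, which contradicts $f_w\le f_v\le1$. Thus fewer than $q$ children have $W>\tau$, and (P1) gives
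\[
1+W_w\le(1+\tau)^B(1+c_jB\tau)^q\le1+c_{j+1}B\tau .
\]
This proves the first inequality in \eqref{eq:weights}. The second follows from (P3).

If $f_v>1$, replace each $m_S$ by $f_v^{-|S|/q}m_S$. Properties (P1)--(P3) still hold, and the new value of $f_v$ is $1$. The first case gives $W_w^b\le B^{-6}f_v^{b/q}\le f_v$, which proves both inequalities.
\end{proof}

Next we expand the likelihood ratio of the rounds in $v$ by degree in $\gamma$:
\[
Z_v=\E^v\prod_{t\in v}\big(1+\gamma y_t\phi_t(a_t)\big)=\sum_{b\ge0}Z_v^b,\qquad
Z_v^b=\gamma^b\sum_{S\subseteq v,\,|S|=b}\ \prod_{t\in S}y_t\cdot\E^v\prod_{t\in S}\phi_t(a_t).
\]
Write $Z_v=U_v+R_v$, where $U_v=\sum_{b<q}Z_v^b$. The likelihood ratio of the whole transcript is $Z_{\rm root}$.

\begin{lemma}\label{lem:chaos}
W.o.p., $(Z_v^b)^2\le\Lambda^b\,\E^vW_v^b+2^{-T/2}$ for all $v$ and all $1\le b<q$.
\end{lemma}

\begin{proof}
For predictable coefficients $c_t$, the usual exponential supermartingale gives
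\[
\mathbb P\Big(\Big|\sum_ty_tc_t\Big|\ge x,\ \sum_tc_t^2\le s\Big)\le2e^{-x^2/(2s)} .
\]
If the $c_t$ are polynomially bounded, a union bound over $O(T)$ dyadic values of $s$ shows that w.o.p.\ $(\sum_ty_tc_t)^2\le\Lambda\sum_tc_t^2+2^{-T}$.

Fix the hidden variables above $v$. Let $z$ be a deterministic list of at most $q$ pairs $(t,a)$, with distinct rounds in $v$. Define
\[
M_b(z)=\gamma^{b+|z|}\sum_S\prod_{t\in S}y_t\cdot\E^v\Big[\prod_{t\in S}\phi_t(a_t)\prod_{(t,a)\in z}\phi_t(a)\Big],
\]
where $S$ runs over the sets of $b$ rounds of $v$ that precede all rounds of $z$. Then $M_b(z)=\sum_ty_tM_{b-1}((t,a_t),z)$, and the coefficients are predictable. Apply the previous bound to all of the polynomially many pairs $(b,z)$ at once.

Iterating from $Z_v^b=M_b(\emptyset)$ bounds $(Z_v^b)^2$ by $\Lambda^b\sum_S\big(\gamma^b\E^v\prod_{t\in S}\phi_t(a_t)\big)^2+2^{-T/2}$. Each summand is at most $\kappa_v(S)\,\E^vm_S$.
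\end{proof}

We measure the remainder $R_v$ with $\Psi(x)=\sqrt{1+x^2}-1$. This function is convex and within constant factors of $\min\{|x|,x^2\}$. It satisfies $\Psi(x)\le|x|\le\Psi(x)+1$. Since $|\Psi'|\le1$ and $\Psi''\le1$,
\begin{equation}\label{eq:smooth}
\Psi(x+y)\le\Psi(x)+\Psi'(x)y+O(\Psi(y)).
\end{equation}

\begin{lemma}\label{lem:remainder}
For every internal node $v$, with $w$ ranging over its children,
\[
\E\Psi(R_v)\le O(1)\sum_w\E\Psi(R_w)+B^{O(1)}\E f_v+T^{-\omega(1)} .
\]
The exponent of $B$ depends only on $q$.
\end{lemma}

\begin{proof}
Number the children $1,\dots,N$ from left to right. Let $P_i=Z_1\cdots Z_i$, let $Q_i$ be the part of $P_i$ of degree less than $q$, and put $\Delta_i=P_i-Q_i$. The remainder $R_v$ is the average of $\Delta_N$ over the hidden variable of $v$. By convexity, it suffices to bound $\E\Psi(\Delta_N)$.

Let $\mathcal F_i$ be generated by the hidden variables of $v$ and its ancestors, and by the transcript up to the end of child $i$. For $b\ge1$, the term $Z_i^b$ has mean zero given $\mathcal F_{i-1}$. So $P_i$ is a nonnegative martingale, and $\Delta_i$ is a martingale with $\Delta_0=0$. Its increments are
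\begin{equation}\label{eq:increment}
\Delta_i-\Delta_{i-1}=\Delta_{i-1}(U_i-1)+P_{i-1}R_i+X_i,\qquad X_i=Q_{i-1}U_i-Q_i .
\end{equation}
The term $X_i$ is a sum of $B^{O(1)}$ monomials $\prod_{j\le i}Z_j^{b_j}$, with $b_i<q$ and $\sum_{j<i}b_j<q\le\sum_{j\le i}b_j$.

\emph{Bounds on the polynomial terms.} A bar denotes averaging over the hidden variables strictly below $v$. This average factorizes over the children. Let $\Omega$ be the event that $\bar f_v\le1$ and that the bounds of Lemma~\ref{lem:chaos} hold.

On $\Omega$, Lemma~\ref{lem:weights} gives $\overline W_j^b\le2B^{-6}$, and hence $|Z_j^b|\le B^{-2}$, for $1\le b<q$. Therefore $|U_i-1|\le1/B$ and $|Q_i|\le2$. For a monomial of $X_i$, put $b'=q-\sum_{j<i}b_j$, so that $1\le b'\le b_i$. By the second inequality of \eqref{eq:weights} and by (P2), its square is at most
\[
B^2\prod_{j<i}\overline W_j^{b_j}\cdot\big(e^{L_0}\overline V_i^{b'}+\bar f_v\big)+T^{-\omega(1)}\le B^3\bar f_v+T^{-\omega(1)}\qquad\text{on }\Omega .
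\]

To handle $\Omega^c$, let $Y=1+\max_i(|Q_i|+|U_i|+|X_i|)$. This is always bounded by a polynomial in $T$. Suppose that the bounds of Lemma~\ref{lem:chaos} hold. By the first inequality of \eqref{eq:weights}, every monomial of total degree less than $q$ has square at most $B(1+\bar f_v)$. A monomial of $X_i$ is a product of two such monomials, so $Y\le B^{O(1)}(1+\bar f_v)$. Altogether,
\[
\E[X_i^2\mathbf 1_\Omega]+\E[Y\mathbf 1_{\Omega^c}]\le\eta,\qquad\text{where }\eta=B^{O(1)}\E f_v+T^{-\omega(1)} .
\]

\emph{Before stopping.} Let $s$ be the first $i$ with $|\Delta_i|>1$ or $|Q_i|>2$, and let $s=N$ if there is none. For $i\le s$ we have $|\Delta_{i-1}|\le1$ and $P_{i-1}\le3$. Thus \eqref{eq:increment} gives
\[
\Psi(\Delta_i-\Delta_{i-1})=O\big(\Psi(\Delta_{i-1})/B+\Psi(R_i)+X_i^2\mathbf 1_\Omega+Y\mathbf 1_{\Omega^c}\big).
\]
Apply \eqref{eq:smooth} to the stopped martingale. The linear term has mean zero, and $(1+O(1/B))^N=O(1)$. We obtain
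\[
\E\Psi(\Delta_s)=O\Big(\sum_i\E\Psi(R_i)+B\eta\Big).
\]

\emph{After stopping.} Since $P$ is a nonnegative martingale,
\[
\E\big[\Psi(\Delta_N)\mathbf 1_{s<N}\big]\le\E\big[(P_s+|Q_N|)\mathbf 1_{s<N}\big]
\le\E\big[(|\Delta_s|+|Q_s|+|Q_N|)\mathbf 1_{s<N}\big].
\]
On $\Omega\cap\{s<N\}$ we have $|\Delta_s|>1$ and $|Q_s|,|Q_N|\le2$, so the last integrand is $O(\Psi(\Delta_s))$. On $\Omega^c$ it is at most $\Psi(\Delta_s)+3Y$. Hence $\E\Psi(\Delta_N)=O(\E\Psi(\Delta_s)+\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
Leaves have $R_v=0$, because $q\ge2$. Iterate Lemma~\ref{lem:remainder} over the $L_0$ levels and use \eqref{eq:budget}. This gives $\E\Psi(R_{\rm root})\le B^{O(1)}\cE+o(1)$. For large $c$ this is $o(1)$, and also $\E f_{\rm root}\le1$.

By Lemmas~\ref{lem:weights} and~\ref{lem:chaos}, w.o.p.\ $(Z_{\rm root}^b)^2\le B^{-5}(1+\E^{\rm root}f_{\rm root})+2^{-T/2}$ for $1\le b<q$. So $Z_{\rm root}\to1$ in probability. The total variation distance equals $\E[(1-Z_{\rm root})\vee0]$, which tends to $0$.
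\end{proof}

\subsection{Hits and cancellation for the Gaussian surface}\label{app:energy}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Fix a set $S$ of $q$ rounds, and denote its contexts in time order by $x_1,\dots,x_q$.

\emph{Hits.} For $i\ge2$, let $\delta_i$ be the distance from $x_i$ to the affine hull of $x_1,\dots,x_{i-1}$. The vector $(1,x_i-x_{\rm root})$ is at distance $\Omega(\delta_i)$ from the span of the earlier such vectors. Condition on all hidden variables except those of the root, and on $\pi(x_1),\dots,\pi(x_{i-1})$. Then $\pi(x_i)$ has independent Gaussian coordinates with standard deviation $\Omega(\delta_i/\Lambda)$. For $i=1$ the standard deviation is at least $1/\Lambda$. Since $\phi$ is bounded and integrable,
\[
\chi(S)=\tO\Big(\eps^d\prod_{i=2}^q\min\{1,\eps/\delta_i\}^d\Big).
\]
Each affine hull has dimension at most $q-2=k-d$. Hence, for any ball of radius $r\le T$,
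\begin{equation}\label{eq:tube}
\int_{\rm ball}\min\{1,\eps/\delta_i\}^d\,dx_i=\tO\big(\eps^dr^{k-d}\big).
\end{equation}

\emph{Cancellation.} Write each factor $\phi$ as an integral over a frequency $\omega_i$. Averaging over $(\xi_v,\Xi_v)$ multiplies the integrand by
\[
e_v=\exp\bigg(-\frac{r_v^{2\beta}}{2\Lambda^2\eps^2}\bigg[\Big\|\sum_{i:\,x_i\in v}\omega_i\Big\|_2^2+\Big\|\sum_{i:\,x_i\in v}\omega_i\frac{(x_i-x_v)^\top}{r_v}\Big\|_F^2\bigg]\bigg).
\]
The queries and the unaveraged variables contribute only a phase. Therefore
\[
\kappa^*(S)\le\int\prod_{v\not\ni x_q}e_v\ \prod_{i=1}^q\nu(\omega_i)\,d\omega_i .
\]
If $r_v=\rho h$, then $r_v^\beta/(\Lambda\eps)\ge\Lambda\rho^\beta$. At the price of an additive error $e^{-\Lambda^2/2}$, we may thus replace the product of the $e_v$ by the indicator that every cube $v\not\ni x_q$ satisfies
\begin{equation}\label{eq:neutral}
\Big\|\sum_{i:\,x_i\in v}\omega_i\Big\|_2\le\rho^{-\beta}
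\qquad\text{and}\qquad
\Big\|\sum_{i:\,x_i\in v}\omega_i(x_i-x_v)^\top\Big\|_F\le h\rho^{1-\beta}.
\end{equation}
Summed over all $S$, the additive errors are $T^{-\omega(1)}$.

\emph{Summation.} Given the cubes of level $L$ that contain the $x_i$, there are at most $m^q$ choices of $S$. Each context has density $(2/h)^k$ on its core, and $m(2/h)^k=O(T)$. So the expected sum over $S$ is at most $O(T^q)$ times a Lebesgue integral over configurations $x_1,\dots,x_q$ in depth-first order.

For $i<q$, let $v_i$ be the largest cube that contains $x_i$ but not $x_{i+1}$, and let $\rho_ih$ be its side. If there is no such cube, put $\rho_i=1$. Also put $\rho_q=1$. There are $O(1)$ sequences $(\rho_i)$, so we may fix one. The cube $v_i$ contains none of the later points, and $\|x_{i+1}-x_i\|_\infty\le\lambda\rho_ih$.

Suppose that $\rho_i>1$. Then $\rho_i\ge\lambda$, while $\|\omega_i\|_2\ge1/(2\sqrt d)$. By \eqref{eq:neutral}, $x_i$ cannot be the only point in $v_i$. Hence $i\ge2$, and $v_i$ is the cube of side $\rho_ih$ that contains $x_{i-1}$. In particular, $\rho_1=1$.

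We now integrate over $(x_i,\omega_i)$ for $i=q,q-1,\dots,2$, each time with the earlier variables fixed.
\begin{itemize}
\item If $\rho_i=1$, apply \eqref{eq:tube} to the ball of radius $\lambda\rho_{i-1}h$ around $x_{i-1}$.
\item If $\rho_i>1$, apply \eqref{eq:neutral} to $v_i$. It confines $\omega_i$ to a ball of radius $\rho_i^{-\beta}$. Given $\omega_i$, it confines $x_i$ to a ball of radius $O(h\rho_i^{1-\beta})$. By \eqref{eq:tube}, the integral is $\tO(\eps^dh^{k-d}\rho_i^{k-d-\beta k})$. The assumption $\beta k\ge2(k-d)$ bounds the last factor by $\rho_i^{-(k-d)}$.
\end{itemize}
In both cases the integral is $\tO\big(\eps^d(\lambda h\rho_{i-1}/\rho_i)^{k-d}\big)$. The ratios $\rho_{i-1}/\rho_i$ telescope to $1$. The integral over $(x_1,\omega_1)$ contributes $\tO(\eps^d)$, and the lemma follows.
\end{proof}

\subsection{From signals to regret}\label{app:regret}

We use the following device for one-point losses. For $|\theta|\le\frac12$, let $F_\theta$ be the distribution function with density $1+\theta$ on $[0,\frac12]$ and $1-\theta$ on $(\frac12,1]$. Its mean is $\frac12-\frac\theta4$. The quantile $F_\theta^{-1}(z)$ equals $z/(1+\theta)$ or $1-(1-z)/(1-\theta)$, according to whether $z\le(1+\theta)/2$. It is $1$-Lipschitz in $\theta$. Below, $z_1,z_2,\dots$ are independent and uniform in $[0,1]$.

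All losses are drawn before play. It suffices to bound the expected regret for such random losses, since some realization is then at least as bad.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The entropy term.} This part is standard. Place contexts on a grid of spacing $h$. For a small constant $c_0$ and $\eps=c_0h^\beta$, sums of disjoint bumps show that $\Pi_\beta$ realizes every pattern $\frac12\pm\eps$ in the first coordinate on this grid. Give each grid point an independent uniform sign $\varsigma_x$. Let $g(a)$ be $a_1-\frac12$ clipped to $[-\eps,\eps]$.

For two-point feedback, take $h\asymp T^{-1/k}$, present each context at most once, and use the loss $\frac12-\varsigma_xg(a)$. The expected regret is $\eps T\asymp T^{1-1/p}$. A single context with the losses $\frac12\pm(a_1-\frac12)$, using independent signs, gives $\Omega(\sqrt T)$.

For one-point feedback, take $h\asymp T^{-1/(k+2\beta)}$ and present each context at most $1/(16\eps^2)$ times. Use the loss $F^{-1}_{\varsigma_xg(a)}(z_t)$. Flipping one sign changes the law of the transcript by at most $4\eps^2$ per visit in Kullback--Leibler divergence. Pinsker's inequality gives $\E[\varsigma_{x_t}g(A_t)]\le\eps/2$. The regret is at least $\eps T/8\asymp T^{1-1/(p+2)}$.

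\emph{Parameters.} It remains to treat the case $D_d>p$. We use the construction of Section~\ref{sec:surface}. For two points, let $E=D_d$ and $\gamma=B^{-4}$. For one point, let $E=D_d+2$ and $\gamma=\eps/(2d)$. In both cases, Lemma~\ref{lem:energy} provides a context sequence with
\[
\cE\le\lambda^{O(1)}\big(Th^{\beta E}\big)^q+T^{-\omega(1)} .
\]
Fix such a sequence. Let $\lambda$ be the least even integer with $\lambda^{L\beta E-c_1}\ge T$, so that $Th^{\beta E}\le\lambda^{-c_1}$. A large constant $c_1$, independent of $L$, gives $\cE\le B^{-c}$.

For large $L$ we have $h^{-k}\le T$, because $\beta E>k$. We also have $\gamma\le B^{-4}$, and $\gamma\sqrt T$ is at least a positive power of $T$. In particular, Theorem~\ref{thm:hide} applies.

\emph{Losses.} Let $(\omega_a(b))_{a\in\cK}$ now denote the weights of multilinear interpolation on the grid $\cK$ at an action $b$. They form a probability vector supported on at most $2^d$ grid points within distance $\eps$ of $b$. The interpolant of values in $[-1,1]$ is $(2d/\eps)$-Lipschitz. Put $\Phi_t(b)=\sum_a\omega_a(b)\phi_t(a)$. Then $|\Phi_t|\le1$, and $\Phi_t(\pi(x_t))\ge\frac12$ whenever $\pi\in\Pi_\beta$.

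For one-point feedback, use the $1$-Lipschitz loss $\ell_t(b)=F^{-1}_{\gamma\Phi_t(b)}(z_t)$. One query in the game of Section~\ref{sec:hide} simulates a round. Draw $a$ with probability $\omega_a(b)$ and query it. Return a uniform point of the lower half of $[0,1]$ if $y_t=1$, and of the upper half otherwise.

For two-point feedback, put $\gamma'=\gamma/2^{d+1}$. Given $\pi$, draw independent vectors $Y_t\in\{-1,1\}^{\cK}$ with density $1+\gamma'\sum_aY_t(a)\phi_t(a)$ relative to the uniform law. This is a valid density, because $\sum_a|\phi_t(a)|=O(1)$ and $\gamma'\to0$. Use the $1$-Lipschitz loss
\[
\ell_t(b)=\frac12-\frac\eps{2d}\sum_a\omega_a(b)Y_t(a).
\]
The losses of two actions depend only on the coordinates of $Y_t$ in a set $I$, which we pad to size $2^{d+1}$. These coordinates have density $1+\gamma'\sum_{a\in I}Y_t(a)\phi_t(a)$. Again one query simulates the round: query a uniform element of $I$, and fill the other coordinates with fair signs.

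\emph{Regret.} In both models, $|\ell_t(b)-\frac12|\le s$ and $\E[\ell_t(b)\mid\pi]=\frac12-\mu\Phi_t(b)$. Here $(s,\mu)=(\frac12,\frac\gamma4)$ for one point, and $(s,\mu)=(\frac\eps{2d},\frac{\eps\gamma'}{2d})$ for two points. Let $\Sigma$ be $T/2$ minus the total payment of the learner. It is a function of the simulated transcript.

Under the null law, Azuma's inequality gives $\Sigma\le s\Lambda\sqrt T$ w.o.p. By Theorem~\ref{thm:hide}, the same bound holds with probability $1-o(1)$ under the planted law. Let $\varphi_t$ be the average of $\Phi_t$ over the actions played in round $t$. Under the planted law, Azuma's inequality gives $\mu\sum_t\varphi_t\le\Sigma+s\Lambda\sqrt T$ w.o.p. Hence, with probability $1-o(1)$,
\[
\sum_t\varphi_t\le O\big(\Lambda\sqrt T/\gamma\big)=o(T).
\]
Since $\varphi_t\le1$, the expected payment of the learner is at least $T/2-o(\mu T)$.

The policy $\pi$ belongs to $\Pi_\beta$ w.o.p., and its expected loss is then at most $T/2-\mu T/2$. So the regret is at least $\mu T/3$. Finally,
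\[
\mu\ge\lambda^{-L\beta-O(1)}\qquad\text{and}\qquad\lambda=T^{1/(L\beta E-c_1)+o(1)} .
\]
Since $L$ is arbitrary, the regret is at least $T^{1-1/E-o(1)}$.
\end{proof}

\end{document}
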